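# Correlation Gap and the Existence of Cost Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Ding, Saberi and Ye proved that a cost function with a good cost-sharing scheme has a small correlation gap. We ask whether a small correlation gap forces a good cost-sharing scheme to exist. For cross-monotone schemes the answer is no. For the weaker strict schemes it is yes, up to a logarithm: every monotone subadditive function on $n$ elements with correlation gap $\kappa$ has an $O(\kappa\log n)$-strict scheme. The factor $\log n$ is optimal up to $\log\log n$. No bound in terms of $\kappa$ alone is possible, since there are functions with gap at most $6$ whose best schemes are arbitrarily bad. We also use strict shares to place the worst correlation gap of Steiner tree between $2.45$ and $2.62$.

## 1 Introduction

In many stochastic optimization problems, a random demand set $S\subseteq V$ must be served at cost $f(S)$, and only the marginals $p_i=\Pr(i\in S)$ are known. Let $\mathcal L(p)$ be the largest expected cost over distributions with these marginals. Let $\mathcal I(p)$ be the expected cost when the elements appear independently. The *correlation gap* of $f$ is
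$$\kappa(f)=\sup_p \frac{\mathcal L(p)}{\mathcal I(p)}.$$
It bounds the loss of a planner who assumes independence.

Agrawal, Ding, Saberi and Ye [1] introduced this quantity and bounded it through cost sharing. If $f$ has a cross-monotone, $b$-budget balanced, weakly $\eta$-summable scheme, then $\kappa(f)\le \eta b\,e/(e-1)$. Their journal version [2] removes summability and obtains $2b$.

These theorems connect two rather different properties. The correlation gap concerns one product distribution at a time, and only its average cost. A cost-sharing scheme is a single rule that involves no distribution and must work on every set. This suggests a question: *is cost sharing merely one way to bound the correlation gap, or does every function with a small gap have a scheme that explains it?*

The suitable notion turns out to be *strictness*, adapted from Gupta, Kumar, Pál and Roughgarden [6] and Gupta, Pál, Ravi and Sinha [7]. It is weaker than cross-monotonicity, and it still bounds the gap. Write $\beta(f)$ for the best strictness factor of $f$, and let $n=|V|$. Our results are the following.

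- *A converse theorem:* Every non-decreasing subadditive function satisfies
$$\kappa(f)/2\le\beta(f)\le O(\kappa(f)\log n).$$

- *Limits of any converse:* For the set cover example of [1], the ratio $\beta/\kappa$ is $\Omega(\log n/\log\log n)$. There are also functions with $\kappa\le6$ and arbitrarily large $\beta$. For cross-monotone schemes, the loss must be polynomial in $n$.

- *Correlations after a partial observation:* By definition, the gap only limits how much correlations can raise the cost. Once a random half of the demand has been seen, it also limits how much they can lower it.

- *New bounds for Steiner tree:* The worst correlation gap of rooted Steiner tree lies between $4e/(2e-1)>2.45$ and $(3+\sqrt5)/2<2.62$. The upper bound of [2] is $4$, and the argument of [7] gives $3$. The best earlier lower bound we know of is $2$.

The earlier converses known to us produce objects that depend on the marginals. LP duality gives prices for each fixed $p$. For packing constraints, Chekuri, Vondrák and Zenklusen [3] obtain a contention resolution scheme for each $p$. As we recall, [2] also has a weak converse in which the budget is balanced only in expectation. In a related direction, Gupta, Kehne and Levin [5] obtain $O(\log mn)$ guarantees from a single sample for set cover with $m$ sets. That bound is vacuous for a general subadditive function, where $m$ can be exponential in $n$.

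Section 2 defines strictness and gives two negative examples. Section 3 states the main theorem, shows that it is nearly tight, and derives a consequence. Section 4 contains the proof. Section 5 treats Steiner tree.

## 2 Correlation gap and strict cost sharing

Throughout, $n\ge3$ and $f:2^V\to\mathbb R_{\ge0}$ is non-decreasing, subadditive and not identically zero, with $f(\emptyset)=0$. In a two-stage problem, $f$ is the recourse cost of a fixed first-stage decision. We write $T+i$, $T-i$ and $f(i)$ for $T\cup\{i\}$, $T\setminus\{i\}$ and $f(\{i\})$.

A *cost-sharing scheme* assigns a share $\chi(i,S)\ge0$ to each $i\in S$, subject to $\sum_{i\in S}\chi(i,S)\le f(S)$. It is *$\beta$-strict* if, for all $S,T\subseteq V$,
$$f(S\cup T)\le\beta\Big(f(T)+\sum_{i\in S\setminus T}\chi(i,T+i)\Big).\tag{1}$$
Thus each newcomer is charged what it would pay if it alone joined $T$. These charges, together with $f(T)$, must cover a $1/\beta$ fraction of the cost of serving everyone. Raising shares preserves (1), so exact budget balance can always be arranged. Let $\beta(f)$ be the least $\beta$ for which a $\beta$-strict scheme exists.

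The definitions in [6, 7] refer to augmenting the solution of an algorithm. Condition (1) is their consequence for the cost function itself. The next lemma restates arguments from [2, 7].

**Lemma 1.** *(a) If $f$ has a cross-monotone, $b$-budget balanced scheme, even in the weak ordered sense of [1], then $\beta(f)\le b$. (b) For every $f$, $\kappa(f)\le2\beta(f)$.*

*Proof.* (a) Fixing an ordering of $V$ turns an ordered scheme into an ordinary one. Budget balance gives $f(S\cup T)\le b\sum_i\chi(i,S\cup T)$. By cross-monotonicity, the term for $i\in T$ is at most $\chi(i,T)$, and the term for $i\in S\setminus T$ is at most $\chi(i,T+i)$. This gives (1).

(b) Let $S$ have marginals $p$. Independently of $S$, draw $T$ from the product distribution with the same marginals. The set $T+i$ is independent of the event $i\in T$, so
$$\mathbb E\sum_{i\in S}\chi(i,T+i)=\sum_i p_i\,\mathbb E\chi(i,T+i)=\mathbb E\sum_{i\in T}\chi(i,T)\le\mathcal I(p).$$
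Now take expectations in (1). ∎

The following examples rule out the two most obvious converses. The first combines known facts [7, 9].

**Example 1.** (*Vertex cover: constant gap, but cross-monotone schemes need $b=\Omega(n^{1/4})$*)

Let $V$ be the edge set of the complete graph on $m+2m^2$ vertices. Let $f(S)$ be the size of a minimum vertex cover of $S$. Fix an order on the edges, and let $M(T)$ be the greedy maximal matching of $T$. Set $\chi(e,T)=1$ for $e\in M(T)$, and $0$ otherwise. If $\chi(e,T+e)=0$, then $e$ touches $M(T)$. The scheme is therefore $2$-strict, and $\kappa\le4$.

Now take any cross-monotone scheme. Randomly partition the vertices into sets $A,B,C$ of sizes $m,m^2,m^2$. Let $S$ consist of all $A$–$B$ edges and a random perfect matching between $B$ and $C$. The $A$–$B$ edges pay at most $m$ in total. A matching edge $uv$, with $u\in B$, is a uniformly random edge of the star from $u$ to $A+v$. It therefore pays at most $1/(m+1)$ in expectation. The expected total is below $2m$, while $f(S)\ge m^2$. Hence $b\ge m/2$. ∎

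**Example 2.** (*Independent sets: gap at most $6$, but unbounded $\beta$*)

We use a theorem of Otto [12]. Related complexes were constructed in [10].

> For every finite hypergraph $H$ and every $N$, there are a finite hypergraph $\hat H$ and a map $\pi$ from its vertices to those of $H$ with the following properties.
> 1. The map $\pi$ sends each hyperedge of $\hat H$ bijectively onto a hyperedge of $H$.
> 2. For any hyperedges $U$ of $\hat H$ and $s$ of $H$, some hyperedge $U'$ of $\hat H$ satisfies $\pi(U')=s$ and $\pi(U\cap U')=\pi(U)\cap s$.
> 3. Let $G$ be the graph joining vertices that share a hyperedge of $\hat H$. Every clique of $G$ lies in a hyperedge, and every cycle of $G$ of length between $4$ and $N$ has a chord.

Fix $m\ge2$. Let $H$ consist of all $m$-subsets of a $2m$-set, and let $N=2m$. Then the $m$-cliques of $G$ are exactly the hyperedges of $\hat H$, and there are no larger cliques.

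Let $T$ be an $m$-clique with one vertex removed. By the second property, at least $m$ vertices extend $T$ to an $m$-clique. These vertices are pairwise non-adjacent, because $G$ has no $(m+1)$-clique.

Let $V$ be the vertex set of $G$, and define
$$f(S)=\max\{|J|: J\subseteq S,\ |J|\le m,\ J\text{ spans no edge of }G\}.$$
This function is non-decreasing and subadditive.

*We have $\beta(f)\ge m/2$.* Every $m$-clique $U$ costs $1$. So the average of $\chi(i,U)$ over all pairs $(U,i)$ with $i\in U$ is at most $1/m$. Group these pairs by $T=U-i$. For some $T$, the average share of its extensions is at most $1/m$. Let $S$ be its $m$ cheapest extensions. Then (1) gives $m\le\beta(1+1)$.

*We have $\kappa(f)\le6$.* Let $S$ have marginals $p$, and let $J\subseteq S$ attain $f(S)$. The marginals $x$ of $J$ satisfy $x\le p$. Put $s=\sum_i x_i=\mathbb Ef(S)\le m$.

Let $J'$ be an independent copy of $J$. The graph induced on $J\cup J'$ is bipartite and has at most $2m$ vertices. A shortest cycle in it would be chordless, so it is a forest. Taking the expected number of its edges gives
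$$2\sum_{uv\in E(G)}x_ux_v\le \mathbb E(|J|+|J'|)=2s.$$

Draw $T$ from the product distribution with marginals $x/3$, and let $e(T)$ be the number of edges it spans. Then
$$f(T)\ge\min(m,|T|)-e(T)\ge|T|-\frac1m\binom{|T|}2-e(T).$$
Therefore
$$\mathcal I(p)\ge\mathbb Ef(T)\ge\frac s3-\frac{s^2}{18m}-\frac s9\ge\frac s6.\qquad∎$$

## 3 Functions with low correlation gap admit cost sharing

By these examples, a converse with small loss must give up cross-monotonicity, and its loss must depend on $n$. Our main result is that a logarithmic loss suffices.

**Theorem 1.** *There is an absolute constant $C$ such that every non-decreasing subadditive function $f$ on $n$ elements has a $C\kappa(f)\ln n$-strict cost-sharing scheme.*

This is an existence theorem. We do not claim that the shares can be computed in polynomial time.

### 3.1 Near-tightness

The set cover instance of [1] shows that Theorem 1 can be improved by at most a factor of $O(\log\log n)$. We do not know whether that improvement is possible.

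**Example 3.** (*Set cover: $\beta/\kappa=\Omega(\log n/\log\log n)$*)

Partition $V$ into $K=\sqrt n$ parts $A_1,\dots,A_K$ of size $K$, and let $f(S)=\max_k|S\cap A_k|$.

Every transversal of the parts costs $1$, so the average share in a transversal is at most $1/K$. Hence some part $A_k$ and some transversal $T$ of the other parts satisfy $\sum_{i\in A_k}\chi(i,T+i)\le1$. Taking $S=A_k$ in (1) gives $\beta\ge K/2$.

Let $K$ be large, and put $\ell=\lfloor\ln K/(4\ln\ln K)\rfloor$. We show that $\kappa\le\sqrt K+2K/\ell$.

Fix $p$, and write $\mathcal I$ for $\mathcal I(p)$. The marginals in any one part sum to at most $\mathcal I$. Call $i$ *light* if $p_i<1/\sqrt K$, and let $\mu_k$ be the sum of the light marginals in $A_k$. Each part has at most $\sqrt K\,\mathcal I$ elements that are not light. Therefore
$$\mathcal L(p)\le\sqrt K\,\mathcal I+\sum_k\mu_k.$$

We may thus assume that $\sum_k\mu_k>2K\mathcal I/\ell$. Since $\mathcal I\ge\frac12\min(1,\sum_k\mu_k)$, this forces $\mathcal I\ge1/2$. Since each $\mu_k\le\mathcal I$, at least $K/\ell$ parts have $\mu_k\ge\mathcal I/\ell\ge1/(2\ell)$.

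In each such part, greedily form $\ell$ disjoint groups of light elements, each of mass at least $1/(4\ell^2)$. This is possible because $1/\sqrt K\le1/(4\ell^2)$. The product distribution hits all $\ell$ groups with probability at least $(8\ell^2)^{-\ell}\ge K^{-1/2}$. The parts are independent, so this happens in some part with probability at least $1/2$. Hence $\mathcal I\ge\ell/2$, and $\mathcal L(p)\le K\le2K\mathcal I/\ell$. ∎

### 3.2 Correlations after a partial observation

A small gap does not make the independent model accurate. Let $f(S)=1$ for all nonempty $S$. Let the demand be $V$ with probability $1/n$, and empty otherwise. Then both $\mathcal I$ and $\mathcal L$ overestimate the expected cost by a factor of $\Omega(n)$.

Theorem 1 shows that such errors largely disappear once part of the demand is visible. A *$\delta$-sample* of a set keeps each of its elements independently with probability $\delta$.

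**Corollary 1.1.** *Let $U$ be an arbitrary random set, let $X$ be a $\frac12$-sample of $U$, and let $q^X_i=\Pr(i\in U\mid X)$. Then*
$$\frac1\kappa\,\mathbb Ef(U)\le\mathbb E\,\mathcal I(q^X)\le\mathbb E\,\mathcal L(q^X)\le2C\kappa\ln n\cdot\mathbb Ef(U).$$

*Proof.* The first two inequalities follow from the definitions. For the last, apply (1) with $T=X$ to get
$$\mathbb E\,\mathcal L(q^X)\le\beta\,\mathbb E\Big[f(X)+\sum_{i\in U\setminus X}\chi(i,X+i)\Big].$$
Flipping the sampling coin of $i$ shows that the sum has the same expectation as $\sum_{i\in X}\chi(i,X)$. Both this and $f(X)$ are at most $f(U)$. ∎

## 4 Proof of Theorem 1

The proof has three steps. We first suppose that the demand $U$ comes from a known, arbitrarily correlated distribution. After a few samples of $U$ have been seen, several conditionally independent copies of the next sample almost cover a set drawn from a product distribution. The correlation gap then supplies good prices for the elements of $U$ (Lemma 2). Next we iterate this improvement (Lemma 3). Finally, we remove the distribution by the minimax theorem and turn the prices into shares.

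The use of entropy to find a good moment for conditioning follows the pinning arguments of [11, 13]. The last step is a leave-one-out construction of the kind used in learning theory [8].

**Tariffs.** A *tariff* is a pair $(\gamma,\lambda)$, consisting of a fee $\gamma\ge0$ and prices $0\le\lambda_i\le f(i)$, such that
$$f(S)\le\gamma+\lambda(S)\qquad\text{for all }S\subseteq V.$$
Here $\lambda(S)=\sum_{i\in S}\lambda_i$. Tariffs form a convex set. The *trivial tariff* has $\gamma=0$ and $\lambda_i=f(i)$.

**Property 1.** *For every $p$, some tariff satisfies $\gamma+\sum_i p_i\lambda_i\le\kappa\,\mathcal I(p)$.*

Since $f$ is non-decreasing, the linear program for $\mathcal L(p)$ keeps its value if the marginals are only required to be at most $p$. Its dual gives $\gamma,\lambda\ge0$ with $f(S)\le\gamma+\lambda(S)$ and objective value $\mathcal L(p)$. By subadditivity, we may then cap each $\lambda_i$ at $f(i)$.

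**Property 2.** *If $(\gamma,\lambda)$ and $(\gamma^*,\lambda^*)$ are tariffs, so is $(\gamma+\gamma^*,\min(\lambda,\lambda^*))$, where the minimum is taken coordinatewise.*

To see this, split $S$ according to which price is smaller and use subadditivity.

In the next two lemmas, $U$ is a random set all of whose elements satisfy $f(i)\le1$, and $r:=\mathbb Ef(U)\ge1$. Put $B=\kappa r\ln n$, so that $B\ge1$. Every sample of $U$ uses fresh coins.

**Lemma 2.** *Let $y\ge16$, and set*
$$N=\lceil y^4\ln n\rceil,\qquad\delta=\frac1{yN},\qquad k=\Big\lceil\frac{4\ln n}{\ln y}\Big\rceil.$$
*Suppose that the samples seen so far determine a tariff $(\gamma,\lambda)$ with $\mathbb E\lambda(U)\le y^{10}B$. After seeing $N$ more $\delta$-samples of $U$, one can choose a tariff $(\gamma',\lambda')$ with*
$$\mathbb E\gamma'\le\mathbb E\gamma+2\kappa kr,\qquad\mathbb E\lambda'(U)\le y^8B.$$

*Proof.* Identify $V$ with $\{1,\dots,n\}$, and write $[i-1]$ for $\{1,\dots,i-1\}$. Let $X_1,\dots,X_N$ be the new samples. Let $\mathcal F_t$ be generated by the old samples and $X_1,\dots,X_t$. Define
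$$q_i^t=\Pr(i\in U\mid\mathcal F_{t-1}),\qquad \hat q_i^t=\Pr\big(i\in U\mid\mathcal F_{t-1},\,X_t\cap[i-1]\big).$$
The coin of $i$ in $X_t$ is independent of everything else, so
$$\Pr\big(i\in X_t\mid\mathcal F_{t-1},\,X_t\cap[i-1]\big)=\delta\hat q_i^t.\tag{2}$$
Call $i$ *stable at time $t$* if
$$\Pr\big(\hat q_i^t<q_i^t/2\mid\mathcal F_{t-1}\big)\le1/y.$$
Stability is determined by $\mathcal F_{t-1}$. An element with $q_i^t=0$ is stable.

*At some time, the unstable elements are cheap.* Let $h(z)=z\ln(1/z)$, which is concave and non-negative on $[0,1]$. For $q>0$,
$$h(q)+h'(q)(z-q)-h(z)=z\ln(z/q)-z+q.$$
The right side is non-negative. When $z\le q/2$, it is at least $q(1-\ln2)/2\ge q/7$.

The sequence $q_i^t,\hat q_i^t,q_i^{t+1}$ is a martingale. Apply the identity above to its first step and Jensen's inequality to its second. This gives
$$h(q_i^t)-\mathbb E\big[h(q_i^{t+1})\mid\mathcal F_{t-1}\big]\ge\frac{q_i^t}{7y}\,\mathbf 1[i\text{ unstable at }t].$$
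Multiply by $\lambda_i$, which is determined by $\mathcal F_0$. Then take expectations and sum over $t$ and $i$. We have $h(z)\le z\ln n+1/n$, and $\lambda_i\le1$ whenever $q_i^1>0$. Hence
$$\sum_{t=1}^N\mathbb E\sum_{i\text{ unstable at }t}\lambda_iq_i^t\le7y\,\mathbb E\sum_i\lambda_ih(q_i^1)\le7y\big(\mathbb E\lambda(U)\ln n+1\big).$$
So there is a deterministic time $t$ with
$$\mathbb E\sum_{i\text{ unstable at }t}\lambda_iq_i^t\le\frac{7y}{N}\big(y^{10}B\ln n+1\big)\le7y^7B+1.\tag{3}$$
Fix this $t$, and drop it from the superscripts.

*The stable elements carry a cheap product distribution.* Condition on $\mathcal F_{t-1}$. Set $p_i=k\delta q_i/8$ if $i$ is stable, and $p_i=0$ otherwise. Note that $k\delta\le1$. We claim that
$$\mathcal I(p)\le k\,\mathbb E[f(U)\mid\mathcal F_{t-1}]+1.\tag{4}$$

Let $W_1,\dots,W_k$ be independent draws from the conditional distribution of $X_t$, and let $W$ be their union. Reveal all of them together, one element at a time. Let $\hat q_{i,a}$ be the value of $\hat q_i$ computed from $W_a\cap[i-1]$. By (2), the probability that $i\in W$, given what has been revealed before $i$, is
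$$\pi_i=1-\prod_{a=1}^k(1-\delta\hat q_{i,a}).$$
If at least $k/2$ indices $a$ have $\hat q_{i,a}\ge q_i/2$, then
$$\pi_i\ge1-e^{-k\delta q_i/4}\ge k\delta q_i/8.$$
The draws are independent, so for stable $i$ this condition fails with probability at most
$$2^ky^{-k/2}\le y^{-k/4}\le1/n.$$
Thus $\Pr(\pi_i<p_i)\le1/n$ for every $i$.

During this process, build a set $Z$ from the elements with $p_i>0$, using fresh coins:

- If $\pi_i\ge p_i$, include $i$ only when $i\in W$, and then with probability $p_i/\pi_i$.
- If $\pi_i<p_i$, include $i$ with probability $p_i$, regardless of $W$.

In both cases, $i$ enters $Z$ with conditional probability exactly $p_i$, given the past. So $Z$ has the product distribution with marginals $p$. Moreover $\mathbb E|Z\setminus W|\le1$, and every element of $Z$ has $f(i)\le1$. Subadditivity gives
$$f(Z)\le\sum_{a=1}^kf(W_a)+|Z\setminus W|.$$
Since $X_t\subseteq U$, taking expectations proves (4).

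*The new tariff.* Let $(\gamma^*,\lambda^*)$ be the tariff that Property 1 gives for $p$. It is determined by $\mathcal F_{t-1}$. By (4),
$$\mathbb E\Big[\gamma^*+\frac{k\delta}8\sum_{i\text{ stable}}q_i\lambda_i^*\Big]\le\kappa(kr+1)\le2\kappa kr.\tag{5}$$
Combine it with $(\gamma,\lambda)$ by Property 2 to obtain $(\gamma',\lambda')$. The bound on $\mathbb E\gamma'$ follows from (5).

Since $\lambda'$ is determined by $\mathcal F_{t-1}$, we have $\mathbb E\lambda'(U)=\mathbb E\sum_iq_i\lambda'_i$. Use (5) for the stable elements and (3) for the others. As $1/\delta\le2y^5\ln n$,
$$\mathbb E\lambda'(U)\le\frac{16\kappa r}\delta+7y^7B+1\le(32y^5+7y^7+1)B\le y^8B.\qquad∎$$

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. One can assign a tariff $(\gamma^X,\lambda^X)$ to every $X\subseteq V$ so that, when $X$ is a $\frac12$-sample of $U$,*
$$\mathbb E\big[\gamma^X+\lambda^X(U)\big]\le C_0B.$$

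*Proof.* Let $y_j=16^{(5/4)^j}$, so that $y_j^8=y_{j-1}^{10}$. Let $J\ge0$ be the first index with $y_J\ge n$. The trivial tariff has $\mathbb E\lambda(U)\le n\le y_J^{10}B$. Starting from it, apply Lemma 2 with $y=y_J,y_{J-1},\dots,y_0$ in turn. The final tariff satisfies $\mathbb E\lambda(U)\le16^8B$ and
$$\mathbb E\gamma\le2\kappa r\sum_{j=0}^J\Big(1+\frac{4\ln n}{(5/4)^j\ln16}\Big)=O(B).$$

It remains to obtain all these samples from $X$. Their rates sum to $\sum_j1/y_j$, which is at most $1/8$ because $y_{j+1}\ge2y_j$. Each element of $U$ independently belongs to a random list of the samples, and this list is nonempty with probability at most $1/8$.

Give each element of $X$ an independent list, choosing each nonempty list with twice its original probability. This reproduces the joint distribution of $U$ and the samples. Let $(\gamma^X,\lambda^X)$ be the average of the final tariff over these extra coins. It is a tariff by convexity. The expectation is unchanged, because the coins are independent of $U$ given $X$. ∎

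*Proof of Theorem 1.* Put $D=C_0\kappa\ln n$. Let $M(U)=\max_{i\in U}f(i)$, with $M(\emptyset)=0$.

Fix a positive value $M$ of this function, and consider the following zero-sum game. One player chooses a set $U$ with $M(U)=M$. The other chooses a rule $X\mapsto(\gamma^X,\lambda^X)$ and pays
$$\mathbb E_X\big[\gamma^X+\lambda^X(U)\big]-Df(U),$$
where $X$ is a $\frac12$-sample of $U$. Fees can be capped at $f(V)$, so the rules form a compact convex set. The payment is affine in the rule.

Apply Lemma 3 to $f/M$. It shows that every distribution over such sets $U$ has a reply with expected payment at most $0$. By the minimax theorem, a single rule satisfies
$$\mathbb E_X\big[\gamma^X+\lambda^X(U)\big]\le Df(U)\qquad\text{for every }U\text{ with }M(U)=M.\tag{6}$$

For each $T\subseteq V$, define a tariff $(\gamma_T,\lambda_T)$ as follows. If $M(T)=0$, take the trivial tariff. Otherwise, take the rule for $M=M(T)$ and average it over a $\frac12$-sample of $T$. By (6), $\gamma_T\le Df(T)$. The shares are
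$$\chi(i,U)=\frac{(\lambda_{U-i})_i}{2D+1}.$$

We first check the budget. If $M(U)=0$, all shares are zero, so assume $M(U)>0$. At most one $i\in U$ has $M(U-i)<M(U)$, and its numerator is at most $f(i)\le f(U)$. For every other $i$, the sets $U-i$ and $U$ use the same rule. With $X$ a $\frac12$-sample of $U$,
$$(\lambda_{U-i})_i=\mathbb E\big[\lambda_i^X\mid i\notin X\big]\le2\,\mathbb E\lambda_i^X.$$
By (6), the numerators sum to at most $(2D+1)f(U)$. So $\chi$ is a cost-sharing scheme.

Finally, for all $S$ and $T$,
$$f(S\cup T)\le f(T)+\gamma_T+\lambda_T(S\setminus T)\le(2D+1)\Big(f(T)+\sum_{i\in S\setminus T}\chi(i,T+i)\Big).$$
Thus $\chi$ is $(2D+1)$-strict. ∎

## 5 Steiner tree

The reasoning behind strictness also sharpens the forward direction. Fix a connected graph with edge lengths $c_e$ and a root $\rho$. Let $V$ be a set of terminals other than $\rho$, and let $f(S)$ be the length of a shortest tree connecting $S$ to $\rho$.

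**Theorem 2.** *Every rooted Steiner tree function has correlation gap at most $(3+\sqrt5)/2$. The supremum of the gap over these functions is at least $4e/(2e-1)$.*

*Proof of the upper bound.* We use nearest-neighbour shares as in [7] and a reduced sampling rate as in [4]. The additional ingredient is a parity argument.

Let $\sigma=(\sqrt5-1)/2$. Draw $T$ from the product distribution with marginals $p$, and let $Z$ be a $\sigma$-sample of $T$. Let $d_i$ be the distance from $i$ to $(Z-i)\cup\{\rho\}$. Every $S$ satisfies $f(S)\le f(Z)+\sum_{i\in S}d_i$. Since $d_i$ is independent of the event $i\in Z$,
$$\mathcal L(p)\le\mathbb E\Big[f(Z)+\frac1\sigma\sum_{i\in Z}d_i\Big].\tag{7}$$

Fix $T$ and an optimal tree for it. Let $z_e$ be the number of elements of $Z$ below the edge $e$. The edges with $z_e\ge1$ connect $Z$ to $\rho$.

The edges with $z_e$ odd form a forest whose odd-degree vertices are the elements of $Z$, together with $\rho$ if $|Z|$ is odd. This forest splits into edge-disjoint paths that pair up those vertices. Hence
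$$\sum_{i\in Z}d_i\le2\sum_{e:\ z_e\text{ odd}}c_e.$$

Consequently, an edge with $N\ge1$ elements of $T$ below it contributes to (7) at most $c_e$ times
$$1-(1-\sigma)^N+\frac{1-(1-2\sigma)^N}\sigma=2+\sigma-\sigma^{2N}-(-1)^N\sigma^{3N-1}\le2+\sigma.$$
The equality uses $1/\sigma=1+\sigma$, $1-\sigma=\sigma^2$ and $2\sigma-1=\sigma^3$. The inequality uses $3N-1\ge2N$. Summing over edges and averaging over $T$ gives $\mathcal L(p)\le(2+\sigma)\mathcal I(p)$.

*Proof of the lower bound.* Arrange the terminals in $m$ rows and $K=m^2$ columns, and give each the marginal $1/K$. Call a set *scattered* if it has at most one terminal in each column. For every nonempty scattered set $Q$, add a separate gadget consisting of:

- a *centre* $z_Q$, joined to $\rho$ by an edge of length $2$;
- for each row $a$ that meets $Q$, a *row node* $z_{Q,a}$, joined by unit edges to $z_Q$ and to the terminals of $Q$ in row $a$.

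A scattered set $Q$ costs at most $2+|Q|$ plus the number of rows it meets. Under the product distribution, the expected number of pairs of terminals sharing a column is at most $1/2$. Connect one terminal of each such pair separately, at cost $4$. The remaining set is scattered, so
$$\mathcal I(p)\le4+m+m\big(1-(1-1/K)^K\big)=\big(2-1/e+o(1)\big)m.$$

A uniformly random column has the same marginals. It therefore suffices to show that every column $\{s_1,\dots,s_m\}$ costs at least $4m$, where $s_a$ lies in row $a$.

Take a tree connecting the column to $\rho$, and direct it towards $\rho$. Until it first reaches a centre, the path from $s_a$ alternates between terminals and row nodes of row $a$. Let $z_{Q_a,a}$ be its second vertex. The sets $Q_a$ are distinct, because $Q_a$ is scattered and contains $s_a$. Charge vertices to row $a$ as follows.

- If at least four vertices precede the first centre, charge the first two and the last two of them.
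- Otherwise the path begins $s_a,z_{Q_a,a},z_{Q_a}$. Charge these three vertices. Also charge the next vertex, unless it is $\rho$.

In both cases, the outgoing edges of the charged vertices have total length $4$.

We check that no vertex is charged twice. A terminal can be charged only by its own row, and a centre $z_{Q_a}$ only by row $a$. The only row node that row $a$ can charge outside its own row has the form $z_{Q_a,a'}$, and it points to a terminal. Within its own row, row $a'$ charges only the row node $z_{Q_{a'},a'}$ and a row node that points to a centre. These differ from $z_{Q_a,a'}$.

The tree therefore has length at least $4m$. Letting $m\to\infty$ gives the bound $4/(2-1/e)=4e/(2e-1)$. ∎
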